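\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\G}{\mathcal{G}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\hP}{\widehat{\Pr}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Probabilities of Causation and Reduced Counterfactual Graphs: A Proof by Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Probabilities of Causation and Reduced Counterfactual Graphs}
\institute{}
\maketitle

\begin{abstract}
Laurentino et al.\ simplify the computation of tight bounds on probabilities of
causation by replacing everything above a separating set with the observed
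distribution of that set. We prove their theorem with one observation about
paths and one exchange of mechanisms between two models. The theorem tacitly
requires the reduced problem to be feasible; we show that this can fail, and
that adding the cause to the separating set then restores the conclusion.
\end{abstract}

\section{Introduction}

The probability of necessity (PN) and the probability of sufficiency (PS)
quantify how far an outcome can be attributed to a cause \cite{pearl}. A causal
graph and an observed distribution seldom determine them, so one looks for
their smallest and largest values over all models that reproduce the
observations. In quasi-Markovian models this is a multilinear program whose
degree grows with the number of exogenous variables \cite{zaffalon,zhang}.

It therefore pays to discard variables before optimizing. Tikka and Karvanen
\cite{tikka} prune graphs for the identification of causal effects, and
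Shridharan and Iyengar \cite{shridharan} lower the degree of programs for
interventional bounds. For PN and PS, Laurentino et al.\
\cite[Theorem~1]{laurentino} state that the ancestors of a suitable d-separating
set $\bZ$ can be deleted, once $\bZ$ is given its observed distribution. More
recently, Bellot \cite{bellot} has used related reductions to determine when
counterfactual bounds come from a linear program.

The only argument we know for the theorem of Laurentino et al.\ is their own. It
turns d-separation into conditional independence, expands the query over $\bZ$,
identifies the weights of the expansion, and then asserts that the reduced model
gives the same expression. It leaves to the reader both that last comparison and
the correspondence between the feasible sets of the two programs.

We give a proof that needs none of these steps. The hypothesis cuts the graph
into two halves, and the reduction touches only the upper one. Two models that
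reproduce the data can exchange their lower halves, and the value of the query
goes with the lower half. The only probabilistic fact involved is that functions
of disjoint sets of independent variables are independent. We do not use the
global Markov property, the factorization into c-components, canonical
mechanisms, positivity of the joint distribution, or quasi-Markovianity.

One point in the statement needs care. The reduced graph may be unable to
reproduce the data, in which case it has no tight bounds, and running the reduced
program regardless can give a wrong number (Example~\ref{example:Numbers}). Under
the original hypotheses, we prove the original conclusion whenever the reduced
bounds exist. In all remaining cases the same proof gives the conclusion with the
cause added to $\bZ$.

Section~\ref{section:Background} fixes definitions,
Section~\ref{section:Reduction} contains the proof and its consequences, and
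Section~\ref{section:Conclusion} concludes.

\section{Structural Causal Models and Counterfactual Graphs}
\label{section:Background}

Consider a directed acyclic graph whose nodes are finite-valued \emph{endogenous}
variables and parentless \emph{exogenous} variables. A \emph{model} on the graph
gives the exogenous variables independent distributions, and gives each
endogenous variable a \emph{mechanism}, that is, a function of its parents. The
graph is \emph{quasi-Markovian} if no variable has two exogenous parents. We
write $\An(\bS)$ for a set $\bS$ together with all its ancestors, exogenous ones
included.

Fix binary endogenous variables $X$ and $Y$ and a value $x\in\{0,1\}$. Let $Y_x$
be the value of $Y$ when the mechanism of $X$ is replaced by the constant $x$.
Our query is
\[
Q=\Pr(Y_x=x \mid X=1-x,\;Y=1-x),
\]
which is PN for $x=0$ and PS for $x=1$. If $X$ is not an ancestor of $Y$, then
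$Y_x=Y$ and $Q=0$ both before and after any deletion of nodes. So we take $X$ to
be an ancestor of $Y$.

The \emph{counterfactual graph} for $Q$ \cite{shpitser} consists of the factual
graph $\G$ on $\An(\{Y\})$, plus a copy of $X$ and of each of its descendants in
$\G$. The copy of $X$ is the constant $x$. Every other copy has the mechanism and
the parents of its original, each parent being replaced by its copy if it has
one. The copy of $Y$ is thus $Y_x$. Any directed path to $Y$ that avoids $X$ and
starts at a non-descendant of $X$ has a \emph{twin}: the directed path from the
same node to $Y_x$, obtained by replacing the descendants of $X$ by their copies.

A \emph{collider} of a walk is a visit of the form $\rightarrow V\leftarrow$. A
walk is \emph{open} given $\bS$ if all its colliders are in $\bS$ and all its
other visits are outside $\bS$. Two sets are \emph{d-separated} by $\bS$ if no
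open walk joins them. This is the familiar walk form of the definition
\cite{shachter}.\footnote{We only need that an open walk yields a d-connecting
path in the sense of \cite{pearl}, that is, a path with colliders in $\An(\bS)$
and non-colliders outside $\bS$. Both properties survive when we cut out the loop
between two visits to a node $V$. If $V$ is now a non-collider, it was one at one
of the two visits. If it is now a collider, then by acyclicity it was a collider
at the first visit or is an ancestor of a collider in the loop.}

We are given an \emph{input distribution} $\hP$ over the factual endogenous
variables, with $\hP(X=Y=1-x)>0$. A model is \emph{compatible} if its factual
endogenous variables have the joint distribution prescribed by $\hP$, and a graph
is \emph{feasible} if it has a compatible model. The \emph{range} of $Q$ on a
feasible graph is the set of its values in compatible models; the lower and upper
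values of $Q$ are the infimum and supremum of the range. We assume throughout
that $\G$ is feasible, so that there is something to bound.

\section{Reducing the Counterfactual Graph}\label{section:Reduction}

For a set $\bS$ of factual endogenous variables, the \emph{reduced graph}
$\G/\bS$ is obtained by deleting $\An(\bS)\setminus\bS$ and all edges into $\bS$.
In its models, $\bS$ is drawn jointly from $\hP(\bS)$, independently of the
remaining exogenous variables. The counterfactual copies are attached as before.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,
  endo/.style={draw,circle,fill=black,inner sep=0.2em},
  exo/.style={draw,circle,fill=white,inner sep=0.2em}]
\foreach \n/\s in {1/0,2/3.8,3/7.6} {
  \begin{scope}[xshift=\s cm]
  \node[endo,label=above:$X$]   (X\n)  at (0,1)      {};
  \node[endo,label=below:$Z$]   (Z\n)  at (0,0)      {};
  \node[endo,label=below:$x$]   (Xc\n) at (0,-1)     {};
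  \node[endo,label=above:$Y$]   (Y\n)  at (1.3,0.6)  {};
  \node[endo,label=below:$Y_x$] (Yc\n) at (1.3,-0.6) {};
  \node[exo,label=right:$U_Y$]  (U\n)  at (2,0)      {};
  \draw[->] (X\n) -- (Y\n);   \draw[->] (Z\n) -- (Y\n);
  \draw[->] (Z\n) -- (Yc\n);  \draw[->] (Xc\n) -- (Yc\n);
  \draw[->,dashed] (U\n) -- (Y\n); \draw[->,dashed] (U\n) -- (Yc\n);
  \end{scope}
}
\node[endo,label=above:$R$] (R) at (-1,0.5) {};
\draw[->] (R) -- (X1); \draw[->] (R) -- (Z1);
\draw[rounded corners] (7.25,-0.65) rectangle (7.95,1.65);
\end{tikzpicture}
\caption{Left: a counterfactual graph (the separate exogenous parents of $R$, $X$
and $Z$ are not drawn). Middle: its reduction at $\{Z\}$. Right: its reduction at
$\{Z,X\}$, where the boxed variables are drawn jointly.}
\label{figure:Reduction}
\end{figure}

\begin{example}\label{example:Graph}
In Figure~\ref{figure:Reduction} (left), a walk from $Y_x$ to a proper ancestor
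of $Z$ must visit $Z$ or $X$ as a non-collider. Hence $\{Z,X,Y\}$ d-separates
these ancestors from $Y_x$. Yet deleting them also removes the link between $Z$
and $X$ (middle). Reducing at $\{Z,X\}$ preserves their dependence (right). \qed
\end{example}

Part (a) below is Theorem~1 of \cite{laurentino}. There, as here, $\bZ$ has to be
factual for $\hP(\bZ)$ to be defined. Part (b) settles the question of
feasibility raised by the example.

\begin{theorem}\label{theorem:Main}
Let $\bZ$ be a set of factual endogenous variables of the counterfactual graph,
containing neither $X$ nor a descendant of $X$, and let
$\bW=\An(\bZ)\setminus\bZ$. Assume that $\bZ\cup\{X,Y\}$ d-separates $\bW$ from
$Y_x$. Put $\bT=\bZ\cup\{X\}$ if some directed path from $\bW$ to $X$ avoids
$\bZ$, and $\bT=\bZ$ otherwise.
\begin{enumerate}
\item[(a)] The range of $Q$ on $\G/\bZ$, whenever that graph is feasible, equals
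its range on $\G$. In particular, the lower and upper values agree.
\item[(b)] The graph $\G/\bT$ is always feasible, and it gives the same range as
$\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The cut.} Note that $\An(\bT)$ contains no proper descendant of $X$. We
claim that every directed path from $\An(\bT)$ to $Y$ meets $\bT$. Suppose that
one, starting at $N$, does not. Then it avoids $X$: either $X\in\bT$, or
$N\in\bW$ and the choice $\bT=\bZ$ applies. So it has a twin that avoids
$\bZ\cup\{X,Y\}$. If $N\in\bW$, the twin is an open walk from $\bW$ to $Y_x$.
Otherwise $X\in\bT$, and $N$ is an ancestor of $X$ but not of $\bZ$. Then both
$\bW$ and $N$ reach $X$ by directed paths avoiding $\bZ$, and
\[
\bW\rightarrow\cdots\rightarrow X\leftarrow\cdots\leftarrow N
\rightarrow\cdots\rightarrow Y_x
\]
is an open walk. Either case contradicts the d-separation.

\emph{The exchange.} Call $\An(\bT)$ the upper half of $\G$, and the rest the
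lower half. No edge enters the upper half. Every edge that leaves it starts in
$\bT$, by the claim, since its head reaches $Y$ through lower nodes. Both
reductions alter only the upper half. So, on any of the three graphs, the two
halves of a model have independent random inputs, and the lower half reads only
$\bT$ from the upper one. It computes the lower endogenous variables $\bL$ and,
with $X$ forced to $x$, it computes $Y_x$. Therefore
\begin{equation}\label{equation:Halves}
\Pr(\ba,\;\bL=\bl,\;Y_x=y)=\Pr(\ba)\,k(\bl,y\mid\bt),
\end{equation}
where $\ba$ is a configuration of the upper endogenous variables and $\bt$ is its
restriction to $\bT$. The factor $\Pr(\ba)$ depends only on the upper half, and
the kernel $k$ only on the lower half. In any compatible model, summing
(\ref{equation:Halves}) gives $\sum_y k(\bl,y\mid\bt)=\hP(\bl\mid\bt)$ whenever
$\hP(\bt)>0$.

Now take any compatible model on $\G$ and any compatible model on the reduced
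graph, and exchange their lower halves. Both remain compatible, because
$\sum_y k$ is the same in both. They exchange their distributions
$\hP(\bt)\,k(\bl,y\mid\bt)$ of $(\bT,\bL,Y_x)$, and hence their values of $Q$, as
$X,Y\in\bT\cup\bL$. So the ranges coincide. Finally, $\G/\bT$ is feasible: draw
$\bT$ from $\hP(\bT)$ and feed it to the lower half of a compatible model on
$\G$. \qed
\end{proof}

The ingredients have precedents. Joining two paths at the collider $X$ is the
device behind the covariate selection rule of Entner, Hoyer and Spirtes
\cite{entner}. Expression~(\ref{equation:Halves}) is an elementary two-block
relative of Tian's factorization \cite{tian}. Bellot
\cite[Proposition~2]{bellot} recombines blocks of feasible models in order to
drop non-ancestors of a query. Feasibility in (a) plays the role of Tikka and
Karvanen's requirement that a pruned graph equal the corresponding latent
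projection \cite{tikka}.

The program of reduced degree can be read off the proof. Suppose that the graph
is quasi-Markovian, with finite-valued exogenous variables and fixed mechanisms,
for instance the canonical ones \cite{zhang}. The compatible models are then
obtained by choosing, separately for each exogenous variable $U$, a distribution
$q_U$ in a polytope $K_U$ \cite[Theorem~4]{zaffalon}. We use this setting and
this fact only in Corollary~\ref{corollary:Degree} and
Theorem~\ref{theorem:PNS}.

\begin{corollary}\label{corollary:Degree}
Under the hypotheses of Theorem~\ref{theorem:Main}, let $U_1,\dots,U_m$ be the
exogenous variables of $\G/\bT$. The lower and upper values of $Q$ are the
minimum and maximum, over $K_{U_1}\times\dots\times K_{U_m}$, of the multilinear
function
\[
\frac{1}{\hP(X=Y=1-x)}\sum_{(\bt,\bu)}\hP(\bt)\prod_{i=1}^m q_{U_i}(u_i),
\]
where the sum runs over the inputs $(\bt,\bu)$ that produce $X=Y=1-x$ and
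$Y_x=x$.
\end{corollary}

\begin{proof}
By (\ref{equation:Halves}), this function equals $Q$ in every compatible model.
The other polytopes are nonempty and do not restrict $q_{U_1},\dots,q_{U_m}$.
\qed
\end{proof}

The degree $m$ is at most the number of exogenous variables of $\G/\bZ$, which is
the degree given in \cite[Corollary~1]{laurentino}. The proof applies unchanged
if the polytopes come from a larger graph that includes non-ancestors of $Y$, so
any information those variables carry can be retained.

The next example shows that feasibility cannot be omitted from part (a).

\begin{example}\label{example:Numbers}
Return to Example~\ref{example:Graph} with $\bZ=\{Z\}$, and generate $\hP$ as
follows. Let $R$ be a fair bit and $Z=R$; let $X$ be $R$ flipped independently
with probability $p\in(0,1)$; and let $Y=X\vee Z$. All four values of $(X,Z)$
occur, and $U_Y$ is independent of $(X,Z)$. So in every compatible model the
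mechanism of $Y$ is almost surely the disjunction. Hence $Y_0=Z$, and
\[
\mathrm{PN}=\hP(Z=0\mid X=1)=p .
\]
In $\G/\{Z\}$ the variables $X$ and $Z$ are independent, so this graph is
infeasible for $p\neq 1/2$. The reduced program does not detect the problem. It
uses only $\hP(Z)$, $\hP(X)$, $\hP(Y\mid X,Z)$ and the denominator
$\hP(X=Y=1)=1/2$, none of which depends on $p$, and it returns
$\mathrm{PN}=(1/4)/(1/2)=1/2$. The reduction at $\bT=\{Z,X\}$ returns $p$. \qed
\end{example}

Laurentino et al.\ also state, without proof, a version for the probability of
necessity and sufficiency, $\mathrm{PNS}=\Pr(Y_1=1,Y_0=0)$. Its counterfactual
graph has one set of copies for each value of $x$ and keeps only $Y_0$, $Y_1$ and
their ancestors. Nothing is observed in this query, so no collider has to be
considered.

\begin{theorem}\label{theorem:PNS}
Let $\bZ$ be a set of factual endogenous variables of this graph that d-separates
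$\bW=\An(\bZ)\setminus\bZ$ from $\{Y_0,Y_1\}$. The lower and upper values of PNS
are unchanged if $\bW$ is deleted and $\bZ$ is drawn from $\hP(\bZ)$, each
remaining exogenous variable keeping its polytope.
\end{theorem}

\begin{proof}
A directed path from $\bW$ to $Y_0$ or $Y_1$ that avoided $\bZ$ would be open. So
the remaining mechanisms compute $(Y_0,Y_1)$ from $\bZ$ and the exogenous
variables outside $\bW$. These variables are independent of $\bZ$, which has
distribution $\hP(\bZ)$ in every compatible model. The two objective functions
thus agree at every point of $\prod_U K_U$, and so have the same extrema. \qed
\end{proof}

\section{Conclusion}\label{section:Conclusion}

The d-separation in the reduction theorem serves one purpose: it makes $\bZ$, or
$\bZ$ together with the cause, intercept every directed path from its own
ancestors to the effect. An exchange of lower halves then preserves the whole
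range of PN and PS, in any acyclic model with independent exogenous variables.
For implementations, a single reachability test, from $\bW$ to $X$ avoiding
$\bZ$, selects a set at which it is always safe to reduce.

\end{document}
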